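# A SHORT PROOF OF THE COMPLEXITY BOUND FOR THE SMOOTHING SQP ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Chen proved that their smoothing sequential quadratic programming (SSQP) algorithm reaches an $\varepsilon$ scaled stationary point in $O(\varepsilon^{-2})$ steps. The objective is nonnegative and level bounded. It is the sum of a function with Lipschitz gradient and a penalty $\sum_i\varphi(|x_i|^p)$, where $0<p\le1$ and $\varphi$ satisfies certain derivative bounds. We give a short, self-contained proof for the same algorithm under the same assumptions, using no generalized Hessian of the smoothed penalty and no partition of the coordinates. The main observation is that the SSQP step is a clipped gradient step, and that the smoothing parameter is reduced only when no coordinate is clipped. The proof recovers the original explicit bound and improves its constant. For $p=1$, the same argument gives the $O(\varepsilon^{-3})$ bound for the modified algorithm to reach an $\varepsilon$ Clarke stationary point.

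**Key words.** Non-Lipschitz optimization, smoothing approximation, half-quadratic majorization, gradient clipping, worst-case complexity.

**AMS subject classifications.** 90C30, 90C26, 65K05

## 1. Introduction

Nonconvex penalties are a standard way of obtaining sparse solutions in regression and signal recovery. Many such models have the form

$$\min_{x\in\mathbb R^n}\ f(x):=H(x)+\sum_{i=1}^n\varphi(|x_i|^p),\qquad 0<p\le1. \tag{1.1}$$

We adopt the assumptions of Bian and Chen [1]. The function $H:\mathbb R^n\to\mathbb R_+$ has a $\beta$-Lipschitz gradient in the Euclidean norm, $f$ has bounded level sets, and $\varphi:\mathbb R_+\to\mathbb R_+$ satisfies the following condition.

$(A_\varphi)$ The derivative $\varphi'$ exists and is locally Lipschitz. For some $\alpha>0$,

$$0\le\varphi'(t)\le\alpha,\qquad |\varphi''(t)|\le\alpha,\qquad t|\varphi''(t)|\le\alpha,$$

where the last two bounds are required at those $t>0$ where $\varphi''(t)$ exists.

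In [1] the last two bounds are imposed on the Clarke generalized gradient of $\varphi'$, which contains $\varphi''(t)$ at such points. Since $f$ may fail to be Lipschitz, stationarity is measured by the continuous map $G$ with components

$$G_i(x)=x_i\,\partial_iH(x)+p|x_i|^p\varphi'(|x_i|^p).$$

A point $x$ is an *$\varepsilon$ scaled stationary point* if $\|G(x)\|_\infty\le\varepsilon$, and a *scaled stationary point* if $G(x)=0$.

The main theorem of [1], Theorem 3.8, says that the SSQP algorithm reaches an $\varepsilon$ scaled stationary point in $O(\varepsilon^{-2})$ steps, with an explicit constant. The journal article [2] gives this order for a smoothing quadratic regularization method; our numbering and constants refer to [1]. The same order holds for a first order interior point method under box constraints [3]. Liu, Ma, Dai and Zhang [7] treat composite problems over polyhedra, and Wang and Chen [10] treat problems on compact manifolds. Both obtain $O(\varepsilon^{p-4})$, for other algorithms and other stationarity measures.

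The proof in [1] first bounds the generalized Hessian of the smoothed penalty in four cases. It then splits the coordinates into four index sets and follows each set through the estimates of the step length, the decrease and the residual. The case $p=1$ of Clarke stationarity uses a second partition. We keep the outline of [1], namely descent, a small residual whenever the smoothing parameter is reduced, and a count of steps. Two observations remove the case analysis.

- The smoothed absolute value is a minimum of quadratics. Freezing the minimizer gives the required quadratic upper bound, for all $p$ at once and without differentiating the smoothing twice.
- A coordinate whose step is clipped yields, by itself, the decrease needed to keep the smoothing parameter. So a step that reduces the parameter is an ordinary scaled gradient step, and the usual descent inequality bounds its gradient.

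The first device is the classical half-quadratic majorization [6]. Its use with this smoothing function is known from iteratively reweighted least squares [8, Section 6]; see also [9, Appendix A]. The decrease estimate behind the second is of the kind familiar from Cauchy steps [5] and gradient clipping [11]. Our contribution is to use them to shorten the analysis of the SSQP algorithm. This also makes the coefficient of $\varepsilon^{-2}$ linear, rather than quadratic, in the explicit parameter $\beta$.

Section 2 contains the one scalar lemma that we need. Section 3 recalls the algorithm and proves the main theorem. Section 4 treats Clarke stationarity for $p=1$. Throughout, $I=\{1,\dots,n\}$.

## 2. Smoothing Approximations

For $\mu>0$, the smoothing of $|s|$ used in [1] can be written as

$$\theta(s,\mu)=\min_{m\ge\mu}\frac{s^2+m^2}{2m}. \tag{2.1}$$

Indeed, the minimum is attained at $m=\max\{|s|,\mu\}$. It equals $|s|$ when $|s|\ge\mu$, and $s^2/(2\mu)+\mu/2$ otherwise. By (2.1), $\theta$ is nondecreasing in $\mu$. For fixed $\mu$ we write $\theta(s)$, and with this minimizing $m$ we have

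$$\max\{|s|,\mu/2\}\le\theta(s)\le m,\qquad \theta'(s)=s/m\in[-1,1]. \tag{2.2}$$

Using the same $m$ in the minimum that defines $\theta(s+h)$ gives

$$\theta(s+h)-\theta(s)\le\theta'(s)h+\frac{h^2}{2m},\qquad h\in\mathbb R. \tag{2.3}$$

**Lemma 2.1.** *Fix $\mu>0$ and let $\psi=\varphi(\theta(\cdot)^p)$. Given $s\in\mathbb R$, put $r=\max\{|s|/2,\mu\}$ and $\kappa=8\alpha p\,r^{p-2}$. Then*

(i) $\psi(s+h)\le\psi(s)+\psi'(s)h+\frac\kappa2h^2$ *whenever $|h|\le r$;*

(ii) $\big|s\psi'(s)-p|s|^p\varphi'(|s|^p)\big|\le\alpha p\mu^p$.

*Proof.* Let $w(u)=\varphi(u^p)$ for $u>0$, so that $\psi=w\circ\theta$. By $(A_\varphi)$, $w'$ is locally Lipschitz, $0\le w'(u)\le\alpha pu^{p-1}$, and almost everywhere

$$w''(u)=pu^{p-2}\big[pu^p\varphi''(u^p)-(1-p)\varphi'(u^p)\big]\le\alpha pu^{p-2}.$$

(i) For $u\ge r/2$ we have $\alpha pu^{p-2}\le\kappa/2$, and hence $w'(u)\le\kappa u/2$ and $w''(u)\le\kappa/2$. Both $a=\theta(s)$ and $b=\theta(s+h)$ lie in this range by (2.2), because either $r=\mu$ or $|s|,|s+h|\ge r$. Moreover, $|b-a|\le|h|$ and $0\le w'(a)\le\kappa m/2$. Taylor's inequality and (2.3) give

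$$w(b)-w(a)\le w'(a)(b-a)+\frac\kappa4h^2\le w'(a)\theta'(s)h+\frac\kappa4h^2+\frac\kappa4h^2.$$

(ii) The two terms are equal if $|s|\ge\mu$. Otherwise both lie in $[0,\alpha p\mu^p]$, since $0\le s\theta'(s)\le\theta(s)\le\mu$ and $0\le uw'(u)\le\alpha pu^p$. □

The smoothed objective is

$$\tilde f(x,\mu)=H(x)+\sum_{i=1}^n\varphi\big(\theta(x_i,\mu)^p\big).$$

It is nondecreasing in $\mu$ and satisfies $\tilde f(x,\mu)\ge f(x)\ge0$.

## 3. Smoothing SQP Algorithm

### 3.1. The algorithm

Given $(x,\mu)$, let $g=\nabla_x\tilde f(x,\mu)$, and let $r_i,\kappa_i$ be the numbers $r,\kappa$ of Lemma 2.1 at $s=x_i$. Put

$$L_i=\beta+\kappa_i,\qquad \rho_i=r_i\Big(\frac{\mu}{r_i}\Big)^{p/2},\qquad \gamma_i=\max\Big\{1,\frac{|g_i|}{\rho_iL_i}\Big\}.$$

The quadratic subproblem of [1, (3.5)–(3.7)] is to minimize $\sum_i\big(g_ih_i+\frac12\gamma_iL_ih_i^2\big)$ over $h\in\mathbb R^n$. Its solution $h=h(x,\mu)$ is given by $h_i=-g_i/(\gamma_iL_i)$.

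> **SSQP Algorithm** [1]. Take $z^0=x^0\in\mathbb R^n$, $\mu_0>0$ and $\sigma\in(0,1)$. For $k=0,1,\dots$, compute
> $$x^{k+1}=x^k+h(x^k,\mu_k),\qquad D_k=\tilde f(x^k,\mu_k)-\tilde f(x^{k+1},\mu_k).$$
> If $D_k<4\alpha p\mu_k^p$, set $\mu_{k+1}=\sigma\mu_k$ and $z^{k+1}=x^k$. Otherwise set $\mu_{k+1}=\mu_k$ and $z^{k+1}=z^k$.

We call a step of the first kind a *reduction*. The definitions give at once

$$|h_i|=\min\Big\{\frac{|g_i|}{L_i},\rho_i\Big\},\qquad \rho_i\le r_i,\qquad \frac12\kappa_i\rho_i^2=4\alpha p\mu^p. \tag{3.1}$$

Thus each coordinate of the step is clipped at $\rho_i$, and the last identity ties this radius to the test for a reduction.

### 3.2. Theoretical Results

**Lemma 3.1.** *The decrease $D=\tilde f(x,\mu)-\tilde f(x+h(x,\mu),\mu)$ is nonnegative. If $D<4\alpha p\mu^p$, then $g_i^2\le2L_iD$ for all $i\in I$.*

*Proof.* Since $|h_i|\le r_i$, Lemma 2.1(i) and the Lipschitz continuity of $\nabla H$ give

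$$D\ge\sum_{i=1}^n\Big(-g_ih_i-\frac12L_ih_i^2\Big)=\sum_{i=1}^n\Big(\gamma_i-\frac12\Big)L_ih_i^2\ge\frac12\sum_{i=1}^nL_ih_i^2.$$

If $D<4\alpha p\mu^p$, then $L_ih_i^2\le 2D<\kappa_i\rho_i^2$ by (3.1), so $|h_i|<\rho_i$. Hence $|h_i|=|g_i|/L_i$, and $g_i^2=L_i^2h_i^2\le2L_iD$. □

Write $F=\tilde f(x^0,\mu_0)$. Because $\mu_{k+1}\le\mu_k$, we have $\tilde f(x^{k+1},\mu_{k+1})\le\tilde f(x^k,\mu_k)-D_k$. Therefore

$$\sum_{k\ge0}D_k\le F\qquad\text{and}\qquad f(x^k)\le F. \tag{3.2}$$

By level boundedness, we can fix $R\ge\mu_0$ with $\|x^k\|_\infty\le R$ for all $k$. Define

$$M=\beta R^2+32\alpha pR^p,\qquad C_*=\sqrt{8\alpha pM}+\alpha p\mu_0^{p/2}.$$

**Theorem 3.2.** *Under the assumptions of Section 1, let $C\ge C_*$ and $0<\varepsilon\le C\mu_0^{p/2}$. The point $z^k$ of the SSQP algorithm is an $\varepsilon$ scaled stationary point of (1.1) whenever*

$$k\ge\frac{C^2F}{4\alpha p\,\sigma^p\varepsilon^2}+\frac2p\log_\sigma\frac\varepsilon C-\log_\sigma\mu_0+1. \tag{3.3}$$

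*In particular, the complexity is $O(\varepsilon^{-2})$, and every accumulation point of $\{z^k\}$ is a scaled stationary point.*

*Proof.* Suppose that a reduction occurs at $(x,\mu)$. From $|x_i|\le2r_i$ and $r_i\le R$ we get $x_i^2L_i\le\beta R^2+32\alpha p\,r_i^p\le M$. Lemma 3.1 then gives $(x_ig_i)^2\le8\alpha pM\mu^p$, and Lemma 2.1(ii) gives

$$|G_i(x)|\le|x_ig_i|+\alpha p\mu^p\le C\mu^{p/2},\qquad i\in I. \tag{3.4}$$

Exactly $\log_\sigma(\mu_k/\mu_0)$ of the steps $0,\dots,k-1$ are reductions. Every other step $j<k$ has $D_j\ge4\alpha p\mu_k^p$. Hence, by (3.2),

$$k\le\Phi(\mu_k),\qquad\text{where }\ \Phi(\mu)=\frac{F}{4\alpha p\mu^p}+\log_\sigma\frac{\mu}{\mu_0}. \tag{3.5}$$

The function $\Phi$ is strictly decreasing, and the right side of (3.3) is $\Phi(\nu)$ with $\nu=\sigma(\varepsilon/C)^{2/p}$. So (3.3) forces $\mu_k\le\nu<\mu_0$, and at least one reduction has occurred. The latest one took place at $(x,\mu)=(z^k,\mu_k/\sigma)$, and (3.4) yields

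$$\|G(z^k)\|_\infty\le C(\nu/\sigma)^{p/2}=\varepsilon.$$

Since $\varepsilon$ can be arbitrarily small, $G(z^k)\to0$. The last assertion follows from the continuity of $G$. □

**Remark 3.3 (the original bound).** Theorem 3.8 of [1] takes $\mu_0=1$, $R\ge1$ and

$$C=\max\{\beta+11\alpha,\ 2\beta R^2+16\alpha pR+3\alpha\}.$$

This is an admissible choice in Theorem 3.2, because $8\alpha pM\le(2\beta R^2+16\alpha pR)^2$. With it, (3.3) is the bound of [1] before rounding up.

The choice $C=C_*$ is better. Since $\alpha p\mu_0^{p/2}\le\frac1{16}\sqrt{8\alpha pM}$, the coefficient of $F/(\sigma^p\varepsilon^2)$ in (3.3) is then at most $3M=3\beta R^2+96\alpha pR^p$. In [1] this coefficient is at least $\beta^2R^4/(\alpha p)$.

**Remark 3.4 (large tolerances).** The proof in [1] also requires $\varepsilon\le C$; see (3.29) there. Larger tolerances need no iterations at all if, as in [1, Lemma 3.3], $R\ge1$ is chosen so that $\{f\le F\}\subset[-R,R]^n$.

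To see this, let $f(x)\le F$ and $x_i\ne0$. Move $x_i$ a distance $t>2R$ in a direction in which the linearization of $H$ does not increase. The new point $y$ is outside the cube, so

$$0<\frac{f(y)-f(x)}t\le-|\partial_iH(x)|+\frac{\beta t}2+\alpha p|x_i|^{p-1}.$$

Letting $t\downarrow2R$ gives $|G_i(x)|\le\beta R^2+2\alpha pR^p$, which is below the constant $C$ of [1]. If $x_i=0$, then $G_i(x)=0$. With this $R$, the bound of [1] therefore holds for every $\varepsilon>0$.

## 4. Locally Lipschitz optimization

Now let $p=1$, and let $\partial f$ denote the Clarke generalized gradient. A point $z$ is an *$\varepsilon$ Clarke stationary point* if $\|\xi\|_\infty\le\varepsilon$ for some $\xi\in\partial f(z)$.

The SSQP$_1$ algorithm of [1] takes $\mu_0\le1$ and differs from the algorithm above in two ways. A reduction occurs when $D_k<4\alpha\mu_k^3$. At a reduction, $z^{k+1}$ is obtained from $x^k$ by setting to zero all entries with $|x_i^k|<\mu_k$. Lemma 3.1 and (3.2) are unaffected by these changes.

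Let $\beta_\infty$ be a Lipschitz constant of $\nabla H$ in the maximum norm. The value $\sqrt n\,\beta$ is always admissible.

**Theorem 4.1.** *Under the assumptions of Section 1, let $p=1$, $\mu_0\le1$, $B\ge\beta+\beta_\infty+9\alpha$ and $0<\varepsilon\le B$. The point $z^k$ of the SSQP$_1$ algorithm is an $\varepsilon$ Clarke stationary point of (1.1) whenever*

$$k\ge\frac{B^3F}{4\alpha\sigma^3\mu_0^3\,\varepsilon^3}+\log_\sigma\frac\varepsilon B+1. \tag{4.1}$$

*Every accumulation point $z^*$ of $\{z^k\}$ satisfies $0\in\partial f(z^*)$.*

*Proof.* Suppose that a reduction occurs at $(x,\mu)$, and let $z$ be the point it records. Since $D<4\alpha\mu^3\le4\alpha\mu$ and $L_i\le\beta+8\alpha/\mu$, Lemma 3.1 gives

$$g_i^2\le8\alpha\mu^2(\beta\mu+8\alpha)\le(\beta+8\alpha)^2\mu^2.$$

The function $f-\varphi'(0)\|\cdot\|_1$ is continuously differentiable. By the sum rule [4, Section 2.3], $\partial f(z)$ consists of the vectors with entries $\partial_iH(z)+\varphi'(|z_i|)\tau_i$, where $\tau_i$ is a subgradient of $|\cdot|$ at $z_i$. We may take $\tau_i=\theta'(x_i)$, and we call the resulting vector $\xi$.

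Now $g_i=\partial_iH(x)+\varphi'(\theta(x_i))\tau_i$. Both $\|x-z\|_\infty$ and $\big|\theta(x_i)-|z_i|\big|$ are at most $\mu$, and $\varphi'$ is $\alpha$-Lipschitz. Thus $\|\xi-g\|_\infty\le(\beta_\infty+\alpha)\mu$, and so $\|\xi\|_\infty\le B\mu$.

The count in (3.5) now reads $k\le F/(4\alpha\mu_k^3)+\log_\sigma(\mu_k/\mu_0)$. Comparing it with (4.1) gives $\mu_k\le\sigma\mu_0\varepsilon/B<\mu_0$. The latest reduction therefore recorded $z^k$ with $B\mu=B\mu_k/\sigma\le\varepsilon$. The last assertion holds because the graph of $\partial f$ is closed [4, Proposition 2.1.5]. □

The estimate (4.2) of [1] uses $\beta$ as a Lipschitz constant in the maximum norm. With $\beta_\infty=\beta$ and $B=2\beta R+9\alpha$, $R\ge1$, inequality (4.1) is the bound of [1, Theorem 4.4] before rounding up.
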